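# Approximate Bregman Clustering by Exhaustive Search on a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm D_\phi$ be a $\mu$-similar Bregman divergence and let $P\subseteq\mathbb R^d$ have $n$ points. The Bregman $k$-median problem asks for a set $C$ of $k$ centers minimizing $\sum_{p\in P}\min_{c\in C}\mathrm D_\phi(p,c)$. Ackermann and Blömer [1] showed that a $(1+\epsilon)$-approximation can be found in time $\mathcal O(dkn+d2^{(k/\epsilon)^{\Theta(1)}}\log^{k+2}n)$. Their proof runs a recursive linear-time approximation scheme on a coreset. We show that no such scheme is needed. It suffices to draw one weighted sample and to try all solutions whose centers are means of $\mathcal O(1/\epsilon)$ sampled points. This takes time $\mathcal O(dkn+d(k/\epsilon)^{\mathcal O(k/\epsilon)})$. The only result we use without proof is the Chernoff bound.

## 1 Introduction

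A clustering summarizes a data set by a few representatives, and its quality depends on how the error of a representative is measured. For probability distributions or speech spectra, the natural measures are the Kullback-Leibler and Itakura-Saito divergences. Both belong to the family of Bregman divergences, as does the squared Euclidean distance. Members of this family are in general neither symmetric nor metric, so Euclidean arguments do not transfer automatically.

Ackermann and Blömer [1] gave an approximation scheme for the $\mu$-similar Bregman divergences, which are those within a constant factor of a Mahalanobis distance. In their running time, the term linear in $n$ is only $\mathcal O(dkn)$, free of $\epsilon$ and of any exponential factor. This paper gives a short, self-contained proof of that result.

**1.1 Related work.** Ackermann, Blömer and Sohler [2] obtained running time $dn\,2^{\mathrm{poly}(k/\epsilon)}$ by recursive sampling and pruning. Jaiswal, Kumar and Sen [15] found a simpler scheme based on $k$ rounds of adaptive sampling, and its analysis was improved in [16]. In these bounds the exponential factor multiplies $n$. To separate the two, [1] follows Chen [7] and runs a weighted version of the scheme from [2] on a coreset. This requires the analysis of that scheme, a count of its possible outputs as it splits weights, and a recurrence for its running time.

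A second line of work makes the coreset independent of $n$ and then searches it exhaustively. Feldman, Monemizadeh and Sohler [12] did so for Euclidean $k$-means, obtaining time $\mathcal O(dkn+d\,\mathrm{poly}(k/\epsilon)+2^{\tilde{\mathcal O}(k/\epsilon)})$. Lucic, Bachem and Krause [18] brought the sensitivity sampling of [17, 11] to $\mu$-similar divergences. Their coresets grow with $d$, and their scheme takes time $\mathcal O(dkn+2^{\mathrm{poly}(kd/\epsilon)})$, so it does not give the theorem of [1].

Closest to our argument is the Euclidean work of Prabhu, Schwiegelshohn and Shyam [19]. They preserve the cost of every solution made of means of $\mathcal O(1/\epsilon)$ points, and they round other solutions to this form. They remove the resulting factor $\log n$ by invoking the dimension-free strong coresets of [6].

**1.2 Our results.** Write $\mathrm D=\mathrm D_\phi$ and let $\mathcal X$ be its domain. Put $\mathrm D(p,C)=\min_{c\in C}\mathrm D(p,c)$ and $\mathrm{cost}(P,C)=\sum_{p\in P}\mathrm D(p,C)$. A *solution* is a nonempty set of at most $k$ points of $\mathcal X$, and $opt$ is the least cost of a solution. We assume $n>k$. A solution can then be padded to exactly $k$ points without raising its cost.

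As in [1], $\mu$ is a constant and an evaluation of $\mathrm D$ takes time $\mathcal O(d)$. Arithmetic operations and uniform random numbers have unit cost. We prove the following.

- For every $\mu$-similar Bregman divergence and $0<\epsilon\le\frac12$, a solution of cost at most $(1+7\epsilon)\,opt$ can be found with probability at least $\frac45$ in time $\mathcal O(dkn+d(k/\epsilon)^{\mathcal O(k/\epsilon)})$ (Theorem 4.1). Thus a simpler algorithm achieves the full guarantee of the main theorem [1, Theorem 4.1]. Replacing $\epsilon$ by $\epsilon/7$ gives the ratio $1+\epsilon$.
- The coreset theorem [1, Theorem 3.1] follows from the same argument (Remark 3.1).

**1.3 Our techniques.** Every cluster has a nearly optimal center that is the mean of $r=\mathcal O(1/\epsilon)$ of its points. The input has at most $n^r$ such means. Hence a sample of size $m=\mathrm{poly}(k/\epsilon)\log n$ preserves the cost of all solutions made of them. Searching through the means of sampled points then involves $m^{rk}$ solutions.

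This count contains the factor $(\log n)^{rk}$, which looks much worse than $\log^{k+2}n$. Both approaches above avoid it through their hardest step, namely a linear-time scheme or a coreset independent of $n$. Our observation is that this step can be left out, because

$$m^{rk+1}\le n+(k/\epsilon)^{\mathcal O(k/\epsilon)}$$

and the term $\mathcal O(dkn)$ pays for the first summand.

The ingredients are known, and we include their short proofs. Lemma 2.1 is from [5]. Lemma 3.2 is a simplified sensitivity bound in the manner of [17, 11, 18]. Lemma 4.1 is due to Inaba, Katoh and Imai [14], and to [2] for Bregman divergences. The union bound over a fixed set of means appears in [1, 19]. Lemma A.1 adapts the analysis of Aggarwal, Deshpande and Kannan [3]. Trading a power of $\log n$ for a function of the parameter is folklore in parameterized complexity, and it is applied to coresets in [8, 9]. Our contribution is to show that these elementary facts already prove the theorem.

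## 2 Preliminaries

This section collects the two properties of $\mathrm D$ that we use.

**2.1 Bregman divergences.** For a convex set $\mathcal X\subseteq\mathbb R^d$ and a strictly convex, differentiable $\phi:\mathcal X\to\mathbb R$, let

$$\mathrm D(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)^{\mathrm T}(x-y).$$

For a finite multiset $Q\subseteq\mathcal X$ with positive weights $w$, write $\mathrm{cost}_w(Q,C)=\sum_{x\in Q}w(x)\mathrm D(x,C)$.

**Lemma 2.1.** *If $Q$ has total weight $W>0$ and weighted mean $c$, then every $y\in\mathcal X$ satisfies*
$$\mathrm{cost}_w(Q,y)=\mathrm{cost}_w(Q,c)+W\,\mathrm D(c,y).$$

*Proof.* The function $x\mapsto\mathrm D(x,y)-\mathrm D(x,c)$ is affine. Its weighted average over $Q$ is therefore its value at $c$, which is $\mathrm D(c,y)$. □

**2.2 $\mu$-similarity.**

**Definition 2.1.** *Let $0<\mu\le1$. The divergence $\mathrm D$ is $\mu$-similar if, for some norm $\|v\|=\sqrt{v^{\mathrm T}Mv}$ with $M$ positive definite,*
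$$\mu\|x-y\|^2\le\mathrm D(x,y)\le\|x-y\|^2\qquad\text{for all }x,y\in\mathcal X.$$

We assume this throughout. The algorithm uses $\mu$ but not $M$. By the triangle and Cauchy-Schwarz inequalities, any $z_0,\dots,z_j\in\mathcal X$ satisfy

$$\mathrm D(z_0,z_j)\le j\sum_{i=1}^j\|z_{i-1}-z_i\|^2\le\frac j\mu\sum_{i=1}^j\mathrm D(z_{i-1},z_i).\tag{2.1}$$

Since the norm is symmetric, the two arguments of any term on the right may be swapped.

**2.3 Optimal clusterings.** Consider partitions of $P$ into at most $k$ nonempty parts $Q_i$, with means $c_i$ and costs $\Delta_i=\mathrm{cost}(Q_i,c_i)$. Fix one that minimizes $\sum_i\Delta_i$, and let $C^*$ be its set of means. Every solution induces a partition, so by Lemma 2.1 it costs at least $\sum_i\Delta_i$. Hence

$$opt=\mathrm{cost}(P,C^*)=\sum_i\Delta_i.\tag{2.2}$$

## 3 Coreset construction

We now build a weighted sample that preserves the costs of all solutions taken from a prescribed finite set.

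**3.1 $\Gamma$-weak coresets.**

**Definition 3.1.** *Let $\Gamma\subseteq\mathcal X$. A weighted multiset $S$ is a $\Gamma$-weak $(k,\epsilon)$-coreset of $P$ if every solution $C\subseteq\Gamma$ satisfies*
$$|\mathrm{cost}_w(S,C)-\mathrm{cost}(P,C)|\le\epsilon\,\mathrm{cost}(P,C).\tag{3.1}$$

The definition in [1] also asks for total weight $n$. Our algorithm does not need this, but the coreset in Remark 3.1 has that property.

**3.2 Sampling.** Let $A\subseteq\mathcal X$ be a finite set with $\Phi:=\mathrm{cost}(P,A)\le\alpha\,opt$, where $\alpha\ge1$. Appendix A.1 finds such a set with $\alpha=10/\mu$ and $|A|=\mathcal O(k)$.

Assign each $p\in P$ to an $a\in A$ minimizing $\mathrm D(p,a)$. This divides $P$ into $\kappa\le|A|$ nonempty *cells*. Let $n_p$ be the size of the cell containing $p$, and define

$$s(p)=\frac{\mathrm D(p,A)}{\Phi}+\frac1{n_p},\qquad q(p)=\frac{s(p)}{\kappa+1},\qquad T=\frac{6\alpha(\kappa+1)}{\mu}.$$

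If $\Phi=0$, read $\mathrm D(p,A)/\Phi$ as $1/n$. The values $s(p)$ sum to $\kappa+1$, so $q$ is a probability distribution on $P$. Let $S$ consist of $m$ independent draws from $q$, and give a draw $x$ the weight $w(x)=1/(m\,q(x))$.

**Theorem 3.1.** *Fix a finite nonempty $\Gamma\subseteq\mathcal X$ and $\epsilon,\delta\in(0,1)$. If $m\ge3T\epsilon^{-2}\ln(2|\Gamma|^k/\delta)$, then $S$ is a $\Gamma$-weak $(k,\epsilon)$-coreset of $P$ with probability at least $1-\delta$.*

**3.3 Proof of Theorem 3.1.** We use the Chernoff bound in the following form.

**Lemma 3.1.** (See [10, Theorem 1.1].) *Let $Y$ be a sum of independent random variables with values in $[0,b]$, where $b>0$. For $0<\epsilon<1$,*
$$\Pr\big[|Y-\mathrm EY|>\epsilon\,\mathrm EY\big]\le2\exp\big(-\epsilon^2\,\mathrm EY/(3b)\big).$$

To apply it, we bound the share of the cost that one point can carry.

**Lemma 3.2.** *For every $p\in P$ and every solution $C$,*
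$$\mathrm D(p,C)\le\frac{6\alpha}{\mu}\,s(p)\,\mathrm{cost}(P,C)=T\,q(p)\,\mathrm{cost}(P,C).$$

*Proof.* Let $x$ lie in the cell of $p$. Apply (2.1) to the path from $p$ to their common center in $A$, then to $x$, and then to the center of $C$ serving $x$. This gives
$$\mathrm D(p,C)\le\frac3\mu\big(\mathrm D(p,A)+\mathrm D(x,A)+\mathrm D(x,C)\big).$$
Averaging over the $n_p$ choices of $x$ yields
$$\mathrm D(p,C)\le\frac3\mu\Big(\mathrm D(p,A)+\frac{\Phi+\mathrm{cost}(P,C)}{n_p}\Big)\le\frac3\mu\,s(p)\big(\Phi+\mathrm{cost}(P,C)\big).$$
Finally, $\Phi\le\alpha\,\mathrm{cost}(P,C)$ and $\alpha+1\le2\alpha$. □

Fix a solution $C$. If it has cost zero, then (3.1) holds trivially. Otherwise, $\mathrm{cost}_w(S,C)$ has expectation $\mathrm{cost}(P,C)$, and by Lemma 3.2 its $m$ independent terms lie in $[0,T\,\mathrm{cost}(P,C)/m]$. By Lemma 3.1, inequality (3.1) fails with probability at most $2e^{-\epsilon^2m/(3T)}\le\delta/|\Gamma|^k$. There are at most $|\Gamma|^k$ solutions $C\subseteq\Gamma$, so a union bound proves Theorem 3.1. □

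**Remark 3.1.** The same argument covers Chen's construction, which is used in [1]. With $R=\Phi/(\alpha n)$, that construction cuts each cell into the rings $\mathrm D(p,A)\le R$ and $2^{j-1}R<\mathrm D(p,A)\le2^jR$ for $j\ge1$. From each nonempty ring $G$ it draws $m$ uniform points of weight $|G|/m$.

For $p\in G$ we have $|G|\,\mathrm D(p,A)\le2\Phi$ and $|G|\le n_p$, so $|G|\,s(p)\le3$. By Lemma 3.2, each term of the unbiased estimate $\mathrm{cost}_w(S,C)$ is at most $18\alpha\,\mathrm{cost}(P,C)/(\mu m)$. Hence $m\ge54\alpha\mu^{-1}\epsilon^{-2}\ln(2|\Gamma|^k/\delta)$ suffices, which implies [1, Theorem 3.1]. We do not use this remark below.

## 4 Application to Bregman $k$-median clustering

Let $r=\lceil1/(\mu\epsilon)\rceil$. An *$r$-mean* of a multiset is the unweighted average of $r$ of its points, with repetitions allowed. It lies in $\mathcal X$ by convexity. Such averages are good centers even for weighted sets, so we never have to keep track of which weights occur.

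**Lemma 4.1.** *For every finite nonempty multiset $S\subseteq\mathcal X$ with positive weights and every solution $Z$, some solution $Z'$ made of $r$-means of $S$ satisfies $\mathrm{cost}_w(S,Z')\le(1+\epsilon)\,\mathrm{cost}_w(S,Z)$.*

*Proof.* Partition $S$ according to the nearest center in $Z$. Consider a nonempty part $Q$, with center $z\in Z$, total weight $W$ and weighted mean $c$. Draw $r$ points of $Q$ independently, with probabilities proportional to their weights, and let $y$ be their average. Each draw has expectation $c$, so the cross terms in $\mathrm E\|y-c\|^2$ vanish. Therefore
$$\mathrm E\big[W\,\mathrm D(c,y)\big]\le W\,\mathrm E\|y-c\|^2=\frac1r\sum_{x\in Q}w(x)\|x-c\|^2\le\frac{\mathrm{cost}_w(Q,c)}{\mu r}.\tag{4.1}$$
By Lemma 2.1, some outcome $y$ satisfies
$$\mathrm{cost}_w(Q,y)\le(1+\epsilon)\,\mathrm{cost}_w(Q,c)\le(1+\epsilon)\,\mathrm{cost}_w(Q,z).$$
Let $Z'$ contain one such $y$ for each part. □

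Let $\Gamma$ consist of $C^*$ and all $r$-means of $P$. This set is fixed before any sampling, and $|\Gamma|\le n^r+k\le2n^r$. The algorithm uses only this bound on its size.

**Algorithm SampleAndSearch$(P,k,\epsilon)$:**

1. *Compute $A$ with algorithm Seed (Appendix A.1), and set $\alpha=10/\mu$.*
2. *Draw $S$ as in Section 3.2, with $m=\lceil3T\epsilon^{-2}\ln(20(2n^r)^k)\rceil$.*
3. *Try all $k$-tuples of $r$-means of $S$, and return a solution $C$ among them that minimizes $\mathrm{cost}_w(S,C)$.*

**Theorem 4.1.** *Let $\mathrm D$ be a $\mu$-similar Bregman divergence, let $P\subseteq\mathcal X$ have $n$ points, and let $0<\epsilon\le\frac12$. Algorithm SampleAndSearch runs in time $\mathcal O(dkn+d(k/\epsilon)^{\mathcal O(k/\epsilon)})$. With probability at least $\frac45$, its output satisfies*
$$\mathrm{cost}(P,C)\le(1+7\epsilon)\,opt.$$

*Proof.* By Lemma A.1, $\mathrm{cost}(P,A)\le\alpha\,opt$ with probability at least $\frac9{10}$. Given such an $A$, Theorem 3.1 shows that $S$ is a $\Gamma$-weak $(k,\epsilon)$-coreset with probability at least $\frac9{10}$. Suppose both events occur.

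Every $r$-mean of $S$ is an $r$-mean of $P$, so both $C$ and $C^*$ lie in $\Gamma$. Apply (3.1) to $C$, then Lemma 4.1 with $Z=C^*$ together with the minimality of $C$, and then (3.1) to $C^*$:
$$(1-\epsilon)\,\mathrm{cost}(P,C)\le\mathrm{cost}_w(S,C)\le(1+\epsilon)\,\mathrm{cost}_w(S,C^*)\le(1+\epsilon)^2\,opt.$$
This gives the ratio, because $(1+\epsilon)^2\le(1+7\epsilon)(1-\epsilon)$ for $\epsilon\le\frac12$.

We turn to the running time. Computing $A$ and $q$ takes time $\mathcal O(dkn)$. Each draw takes time $\mathcal O(\log n)$, by binary search in the prefix sums of $q$. Step 3 examines $m^{rk}$ tuples and spends time $\mathcal O(dk(r+m))$ on each. Since $m\ge\max(r,\ln n)$, the total time is
$$\mathcal O(dkn+dk\,m^t),\qquad\text{where }t=rk+1.$$
As $T=\mathcal O(k)$ and $n\ge2$, we have $m\le B\ln n$ for some $B=\mathcal O(k^2/\epsilon^3)$.

**Claim 4.1.** $(B\ln n)^t\le n+(2tB)^{2t}$.

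*Proof.* We have $\ln n=2t\ln\big(n^{1/(2t)}\big)\le2t\,n^{1/(2t)}$. Hence $(B\ln n)^t\le\sqrt n\,(2tB)^t$. Now use $ab\le a^2+b^2$. □

Since $t=\mathcal O(k/\epsilon)$ and $k/\epsilon\ge2$, we have $k(2tB)^{2t}=(k/\epsilon)^{\mathcal O(k/\epsilon)}$. The claim therefore gives the stated running time. □

## 5 Conclusion

The theorem of Ackermann and Blömer follows from a rough initial solution, one importance sample, and exhaustive search. The proof uses only the identity of Lemma 2.1 and the comparison with a squared norm.

The search in step 3 still depends on $n$, and this dependence is charged to the term $\mathcal O(dkn)$. If the time spent after sampling matters in its own right, the optional variant in Appendix A.2 makes it independent of $n$. Both versions rely on $\mu$-similarity, so neither applies to domains containing singularities of the divergence.

## A Appendix

**A.1 A bicriteria approximation.** We use the sampling rule of Arthur and Vassilvitskii [4], continued for $\mathcal O(k)$ rounds as in [3].

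**Algorithm Seed$(P,k)$:**

1. *Let $A$ consist of an arbitrary point of $P$.*
2. *In each of $\ell=\lceil80k/\mu\rceil$ rounds, add to $A$ one point $p\in P$, chosen with probability $\mathrm D(p,A)/\mathrm{cost}(P,A)$. Stop early if $\mathrm{cost}(P,A)=0$.*

The output has $\mathcal O(k)$ points. Updating the values $\mathrm D(p,A)$ takes time $\mathcal O(dn)$ per round, so the total time is $\mathcal O(dkn)$.

**Lemma A.1.** *With probability at least $\frac9{10}$, the output satisfies $\mathrm{cost}(P,A)\le\frac{10}\mu\,opt$.*

*Proof.* Call $K_i=\{x\in Q_i:\mathrm D(x,c_i)\le2\Delta_i/|Q_i|\}$ the *core* of $Q_i$. By Markov's inequality, $|K_i|\ge|Q_i|/2$.

For the current set $A$, choose $x\in K_i$ minimizing $\mathrm D(x,A)$, and let $a\in A$ be the center serving $x$. Lemma 2.1 and (2.1) give
$$\mathrm{cost}(Q_i,A)\le\Delta_i+|Q_i|\,\mathrm D(c_i,a)\le\frac5\mu\Delta_i+\frac2\mu|Q_i|\,\mathrm D(x,A).$$
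The last term is zero if $A$ meets $K_i$, and it is always at most $\frac4\mu\mathrm{cost}(K_i,A)$. Let $U$ be the union of the cores that $A$ misses. Summing over $i$ gives
$$\mathrm{cost}(P,A)\le\frac5\mu\,opt+\frac4\mu\,\mathrm{cost}(U,A).$$

Call a round *expensive* if it starts with $\mathrm{cost}(P,A)>\frac{10}\mu opt$. By the last inequality, such a round picks a point of $U$ with conditional probability at least $\mu/8$. Each such pick removes a core from $U$, so there are at most $k$ of them. The expected number of expensive rounds is therefore at most $8k/\mu\le\ell/10$.

The cost never increases. So if the final cost exceeds $\frac{10}\mu opt$, then all $\ell$ rounds were expensive. By Markov's inequality this has probability at most $\frac1{10}$. □

**A.2 A search independent of $n$.** This section is not needed for Theorem 4.1. It replaces $\Gamma$ by a small explicit set. Candidate centers are also drawn with the help of a rough solution in [12, 13]. Here Lemma 3.2 lets us treat each cluster as a whole, without separating its points into near and far ones as in [16].

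Take $A$, $q$ and $T$ from Section 3.2, and put $\eta=\mu\epsilon/(4kT)$. Let $\Gamma'$ consist of $A$ and $N=\lceil2\eta^{-2r}\ln(10k)\rceil$ independent points, each the average of $2r$ independent draws from $q$.

**Lemma A.2.** *With probability at least $\frac9{10}$, the set $\Gamma'$ contains a solution of cost at most $(1+2\epsilon)\,opt$.*

*Proof.* Call $y$ *good* for $Q_i$ if $|Q_i|\,\mathrm D(c_i,y)\le\epsilon(\Delta_i+opt/k)$. By Lemma 2.1, it suffices that $\Gamma'$ contain a good point for every $i$.

Suppose first that some $p\in Q_i$ has $q(p)<\eta/|Q_i|$, and let $a\in A$ serve $p$. Equality in (2.2) forces $\mathrm D(p,c_i)=\mathrm D(p,C^*)$, which is at most $Tq(p)\,opt$ by Lemma 3.2. Also $\mathrm D(p,a)\le s(p)\Phi\le Tq(p)\,opt$. By (2.1),
$$|Q_i|\,\mathrm D(c_i,a)\le\frac{4T\eta}\mu\,opt=\frac{\epsilon\,opt}k,$$
so $a$ is good.

Otherwise, every tuple in $Q_i^{2r}$ is drawn with probability at least $(\eta/|Q_i|)^{2r}$. Apply (4.1) with unit weights and $2r$ draws. The average $y$ of a uniformly random tuple then satisfies $\mathrm E[|Q_i|\,\mathrm D(c_i,y)]\le\epsilon\Delta_i/2$, so at least half of the tuples have a good average. Each of the $N$ points is thus good with probability at least $\eta^{2r}/2$, and all of them fail with probability at most $1/(10k)$. A union bound over $i$ completes the proof. □

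With $A$ from algorithm Seed, we have $|\Gamma'|\le(k/\epsilon)^{\mathcal O(1/\epsilon)}$. Using fresh draws, Theorem 3.1 gives a $\Gamma'$-weak coreset of size $\mathcal O(k^2\epsilon^{-3}\log(k/\epsilon))$. Evaluating all solutions in $\Gamma'$ on this coreset takes time $d(k/\epsilon)^{\mathcal O(k/\epsilon)}$. With overall probability at least $\frac7{10}$, the best of them has approximation ratio at most $(1+2\epsilon)(1+\epsilon)/(1-\epsilon)=1+\mathcal O(\epsilon)$.
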